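\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\age}{\mathrm{age}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{HOGWILD!-Gibbs Need Not Be PanAccurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Jayanti~\cite{DDJ18} stated that, under Dobrushin's condition, every moment of the Hamming distance between coupled asynchronous and sequential Gibbs samplers is polylogarithmic in the number $n$ of variables. They deduced that on Ising models the bias of a degree-$d$ polynomial is far below the scale $n^{d/2}$ of its fluctuations. We determine how far these conclusions extend. For all $\alpha,\eps\in(0,1)$ we construct a binary graphical model of bounded degree, with Dobrushin parameter at most $\alpha$, in which one race between two threads starts an avalanche over $n^{1-\eps}$ nodes. The $d$-th Hamming moment is $\Omega(n^{(1-\eps)d-1})$ under every coupling, and so is the bias of a polynomial whose true standard deviation is $\Theta(n^{d/2})$. Thus the moment bound is false as stated, and the bias can dominate already for cubics. We then give a corrected moment bound, tight up to constants, in terms of the total downstream influence $M$ of a node. It shows that the logarithm in the first moment bound of~\cite{DDJ18} is necessary. Finally, we find two sharp thresholds. Accuracy in all degrees holds if $M\le n^{1/2+o(1)}$, or if the interactions have strength $n^{o(1)}$, and neither exponent can be raised.
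\end{abstract}

\section{Introduction}

Gibbs sampling changes one variable at a time, and each change depends on the earlier ones. The simplest way to run it on many processors is to ignore this dependence and let all of them update a shared memory without locks. The resulting algorithm, HOGWILD!-Gibbs, goes back to Smola and Narayanamurthy~\cite{SN10} and is named after the lock-free gradient method of Niu et al.~\cite{NRRW11}. Its updates use outdated values, so its samples are biased.

Johnson et al.~\cite{JSW13} analyzed the algorithm on Gaussian models. For discrete models, De Sa, Olukotun and R\'e~\cite{DOR16} worked with random delays of mean at most $\tau$, and proved that Dobrushin's condition guarantees good estimates for events on few variables. They also showed that a race can violate a hard constraint between two variables. In a dense model outside Dobrushin's condition, they made one group of variables mix slowly by detecting the races of another. Other perturbations of the Gibbs sampler have been controlled in total variation, by Dai Pra et al.~\cite{DSS12} for weak pair interactions and by Lin et al.~\cite{LSZ26} under entropy factorization.

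Daskalakis, Dikkala and Jayanti~\cite{DDJ18} turned to functions of all $n$ variables. Their Lemmas~2 and~3 state that, on any model satisfying Dobrushin's condition, the two samplers can be coupled so that their Hamming distance has mean $O(\tau\log n)$ and $d$-th moment $O(\log^d n)$. Combining this with concentration of measure, they find that degree-$d$ polynomials of zero-field Ising models have bias $n^{(d-1)/2}$ up to logarithms. This is small next to the fluctuation scale $n^{d/2}$, a property we call \emph{pan-accuracy} after their title. Their introduction and their Section~4.1 indicate that the same should hold for general graphical models.

\paragraph{Our Results.}
Dobrushin's condition bounds the total influence \emph{on} each node. The proofs in~\cite{DDJ18} use a bound on the total influence \emph{of} each node. The two agree when influences are symmetric, and for the mixing time of the sequential sampler either one suffices~\cite{Hay06,DGJ09}. We show that the asynchronous sampler separates them, even on graphs of bounded degree. In particular, we prove the following.

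\begin{itemize}
\item There are binary models of bounded degree, with arbitrarily small Dobrushin parameter, on which delays equal to $1$ force the $d$-th Hamming moment to be $\Omega(n^{(1-\eps)d-1})$ under every coupling. See Theorem~\ref{thm:sparse}. This refutes Lemma~3 of~\cite{DDJ18} as stated, already for $d=2$. The exponent is optimal up to $\eps$, since the moment is always $O(n^{d-1}\log n)$.

\item The correct bound depends on the \emph{reach} $M$, which measures the influence of a node along all paths leaving it. With $\sigma\asymp\tau\log(2n/\tau)$, the worst-case $d$-th moment is
\[
\Theta\big(\sigma(\sigma+M)^{d-1}\big).
\]
See Theorem~\ref{thm:reach}. Symmetric influences give $M=O(1)$, so for them the bounds of~\cite{DDJ18} hold. The case $d=1$ shows that the factor $\log n$ cannot be removed when delays may depend on the order of earlier writes.

\item For $d\ge2$ and $M\ge\sqrt{n\log n}$, the same expression is the worst-case bias of a degree-$d$ polynomial (Theorem~\ref{thm:bias}). In our bounded-degree models, a cubic with true standard deviation $\Theta(n^{3/2})$ has bias nearly $n^2$. A quadratic with true variance $\Theta(n^2)$ has variance nearly $n^3$ under HOGWILD!-Gibbs (Theorem~\ref{thm:sparsebias}).

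\item These models have polynomially strong interactions, and this is necessary. Dobrushin's condition gives pan-accuracy for every model of interaction strength $n^{o(1)}$ (Theorem~\ref{thm:weak}). It does not at strength $n^{\delta}$, for any $\delta>0$ (Theorem~\ref{thm:strong}).
\end{itemize}

Our examples are not Ising models, and they do not contradict the theorems of~\cite{DDJ18} about those. Their bias comes from rare samples with very large errors, as the bound on the mean Hamming distance requires. We know of no earlier lower bounds for these quantities under Dobrushin's condition. For the degree at which pan-accuracy first fails we do not obtain a sharp answer: it lies between $\alpha^{-2}$ and $O(\alpha^{-4})$, and we make no attempt to optimize constants.

\section{The Model and Preliminaries}

Let $\pi$ be a distribution with full support on $S^n$, where $S$ is finite. We write $\pi_i(\cdot\mid x)$ for the conditional law of node $i$ given the other coordinates of $x$, and $d_H$ for the Hamming distance. The letters $c,C$ denote positive constants that may depend on the fixed parameters $\alpha,\rho,d,\eps,\delta$ and on nothing else. We always take $n$ large in terms of these parameters.

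\begin{definition}[Influence and Dobrushin's Condition]
The influence of $j$ on $i$ is
\[
A_{ij}=\max\big\{\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{TV}:\ x,y\text{ differ only at }j\big\}.
\]
For $\alpha\in(0,1)$, the model is \emph{$\alpha$-Dobrushin} if $\sum_jA_{ij}\le\alpha$ for every $i$. Nodes $i,j$ are neighbors if $A_{ij}+A_{ji}>0$. The \emph{degree} of the model is the largest number of neighbors of a node.
\end{definition}

This is the condition as defined in both~\cite{DOR16} and~\cite{DDJ18}. By the triangle inequality,
\begin{equation}\label{eq:tv}
\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{TV}\le\sum_jA_{ij}\one\{x_j\ne y_j\}.
\end{equation}

\begin{definition}[Reach and Strength]
Fix $\rho\in(\alpha,1)$. The \emph{reach} of an $\alpha$-Dobrushin model is $M=\max_jm_j$, where
\[
m_j=\sum_{k\ge0}\rho^{-k}\sum_i(A^k)_{ij}.
\]
Its \emph{strength} is $K=\max_{i,s,x,y}\log\big(\pi_i(s\mid x)/\pi_i(s\mid y)\big)$.
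\end{definition}

The rows of $A^k$ sum to at most $\alpha^k$. Hence
\begin{equation}\label{eq:m}
m_j\ge1,\qquad \sum_im_iA_{ij}\le\rho m_j,\qquad \sum_jm_j\le\frac{\rho n}{\rho-\alpha}.
\end{equation}
The last bound also holds in each connected component, with $n$ replaced by its size. If the columns of $A$ sum to at most $\alpha$ as well, then $M\le\rho/(\rho-\alpha)$. If the degree is at most $\Delta$, each column of $A^k$ sums to at most $\alpha^k\min(n,\Delta^k)\le\sqrt n\,(\alpha\sqrt\Delta)^k$. Therefore
\begin{equation}\label{eq:degree}
M\le\frac{\rho\sqrt n}{\rho-\alpha\sqrt\Delta}\qquad\text{whenever }\alpha\sqrt\Delta<\rho .
\end{equation}

The sequential Gibbs sampler $X_0,X_1,\dots$ repeatedly picks a uniform node $i$ and redraws it from $\pi_i(\cdot\mid X_t)$. We use the following mixing bound.

\begin{theorem}[Sequential Mixing, {\cite[Theorem 3]{DOR16}}]\label{thm:mix}
On an $\alpha$-Dobrushin model, from any start, the law of $X_t$ is within total variation distance $n\exp(-(1-\alpha)t/n)$ of $\pi$.
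\end{theorem}

\subsection{Modeling Asynchronicity}

HOGWILD!-Gibbs produces $Y_0,Y_1,\dots$ from an arbitrary start, and we set $Y_s=Y_0$ for $s<0$. Step $t+1$ has three parts.
\begin{enumerate}
\item A \emph{schedule} draws an integer delay $\tau_{j,t}\ge0$ for each node $j$. The configuration that is read is $\widetilde Y_t$, where $\widetilde Y_{j,t}=Y_{j,t-\tau_{j,t}}$.
\item A node $i_{t+1}$ is selected uniformly, independently of the past and of these delays.
\item Its value is redrawn from $\pi_{i_{t+1}}(\cdot\mid\widetilde Y_t)$.
\end{enumerate}
The schedule may use earlier delays and selections, but never the values of the nodes. With $\F_t$ denoting the history up to time $t$, it satisfies $\E[\tau_{j,t}\mid\F_t]\le\tau$ for an integer $1\le\tau\le n$. This conditional bound is the one assumed in~\cite{DOR16} and used in the proofs of~\cite{DDJ18}.

Let $\age_{j,t}=t+1-s$, where $s\le t$ is the last step that selected $j$, and let $\age_{j,t}=\infty$ if there is none. The read of $j$ \emph{misses} that write when $\tau_{j,t}\ge\age_{j,t}$. By Markov's inequality,
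\begin{equation}\label{eq:q}
\Pr[\widetilde Y_{j,t}\ne Y_{j,t}\mid\F_t]\le q_{j,t}:=\min(1,\tau/\age_{j,t}).
\end{equation}
Our upper bounds hold for every schedule and are stated in terms of
\[
\sigma=\sum_{g=1}^n\min(1,\tau/g)=\Theta\big(\tau\log(2n/\tau)\big).
\]
Our main lower bounds use two particular schedules.

\begin{definition}[Constant and Harmonic Schedules]
The \emph{constant} schedule sets every delay to $\tau$. The \emph{harmonic} schedule sets $\tau_{j,t}=\age_{j,t}$ with probability $q_{j,t}$ if $\age_{j,t}\le n$, using fresh randomness, and sets $\tau_{j,t}=0$ in all other cases. Let $\mu_g$ be the probability of missing a write of age $g$. The \emph{miss rate} is $\lambda=\sum_{g=1}^n\mu_g$.
\end{definition}

Both schedules have all delays at most $n$. Their miss rates are $\tau$ and $\sigma$ respectively. The constant schedule with $\tau=1$ describes two threads that write alternately, each reading just after its own write.

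The \emph{greedy coupling} starts from $X_0=Y_0$, selects the same node in both samplers, and couples the two new values maximally. On binary models it is the coupling of~\cite{DDJ18}.

\subsection{Properties of Polynomials under Dobrushin's Condition}

\begin{definition}[Normalized Polynomials and Pan-Accuracy]
A \emph{normalized polynomial of degree $d$} is a function
\[
f(x)=\sum_{J\subseteq[n],\,|J|\le d}f_J\prod_{i\in J}\phi_i(x_i),\qquad |f_J|\le1,\quad|\phi_i|\le1,\quad\E_\pi\phi_i=0 .
\]
Its bias is $\bias_t(f)=|\E f(Y_t)-\E_\pi f|$. HOGWILD!-Gibbs is \emph{pan-accurate} on a class of models if, for all fixed $d$ and $\tau$, we have $\bias_t(f)=o(n^{d/2})$ uniformly over the class, the polynomial, the schedule, the start and $t\ge n\log^2n$.
\end{definition}

For $|U|\le d$, the derivative $\partial_Uf=\sum_{J\supseteq U}f_J\prod_{i\in J\setminus U}\phi_i$ is normalized of degree $d-|U|$.

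Our examples contain $N=\Theta(n)$ nodes with values $z_i\in\{\pm1\}$, which we call \emph{spins}. Our test function is
\[
e_d=\sum_{|J|=d}\ \prod_{i\in J}z_i,
\]
where $J$ ranges over sets of spins. Up to a factor of two, $e_2$ is the statistic used in the experiments of~\cite{DDJ18}. Each spin will have a mean $\bar z_i$ smaller than every power of $1/n$. Replacing $z_i$ by $(z_i-\bar z_i)/(1+|\bar z_i|)$ changes $e_d$ by $o(1)$ everywhere, so we treat $e_d$ as normalized.

Concentration of polynomials is known for Ising models~\cite{DDK17,GLP18,GSS19,AKPS19}. We need it with no lower bound on conditional probabilities, so we include a proof. It combines Dobrushin's oscillation estimate, as in F\"ollmer~\cite{Fol82}, with the moment method of Chatterjee~\cite{Cha07}. A related argument using only row sums appears in~\cite{UC26}.

\begin{lemma}\label{lem:conc}
Let $\pi$ be $\alpha$-Dobrushin, let $r\ge2$ be even, and put $\Gamma=3\sqrt{rn/(1-\alpha)}$. Every normalized $f$ of degree $d$ satisfies $\|f\|_{L^r(\pi)}\le\Gamma^d$. Hence $\pi(|f|>(e\Gamma)^d)\le e^{-r}$.
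\end{lemma}

\begin{proof}
Let $P_j$ be the operator that redraws node $j$, and let $P=\frac1n\sum_jP_j$. Let $\delta_j(g)$ be the largest change in $g$ caused by changing node $j$. Then $\delta_i(P_ig)=0$, and $\delta_j(P_ig)\le\delta_j(g)+A_{ij}\delta_i(g)$ for $j\ne i$. Summing gives
\[
\sum_j\delta_j(Pg)\le\Big(1-\frac{1-\alpha}n\Big)\sum_j\delta_j(g).
\]
Let $X\sim\pi$, and obtain $X^j$ by redrawing node $j$. The pair $(X,X^j)$ is exchangeable, and $\phi_i=\sum_{t\ge0}(I-P)P^t\phi_i$. So for every function $h$,
\begin{align}
|\E_\pi[\phi_ih]|&=\Big|\sum_{t\ge0}\frac1{2n}\sum_j\E\big[(P^t\phi_i(X)-P^t\phi_i(X^j))(h(X)-h(X^j))\big]\Big|\notag\\
&\le\frac1{1-\alpha}\max_j\E|h(X)-h(X^j)|,\label{eq:cov}
\end{align}
where we used $\sum_j\delta_j(\phi_i)\le2$.

Let $B_d$ be the supremum of $\|f\|_r$ in degree $d$. Then $B_0=1$, and we put $B_{-1}=0$. For $d\ge1$, group the monomials by their smallest index to write $f=f_\emptyset+\sum_i\phi_ig_i$, with each $g_i$ normalized of degree $d-1$. Let primes denote evaluation at $X^j$. Then $\|f-f'\|_r\le2B_{d-1}$ and $\|g_i-g_i'\|_r\le2B_{d-2}$. Moreover,
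\[
|g_if^{r-1}-g_i'(f')^{r-1}|\le|g_i-g_i'||f|^{r-1}+r|g_i'||f-f'|\big(|f|^{r-2}+|f'|^{r-2}\big).
\]
Apply \eqref{eq:cov} with $h=g_if^{r-1}$ and use H\"older's inequality. For $B=\|f\|_r$ this gives
\[
B^r\le B^{r-1}+\frac n{1-\alpha}\big(2B_{d-2}B^{r-1}+4rB_{d-1}^2B^{r-2}\big).
\]
Solving this quadratic inequality yields $B_d\le1+\frac19\Gamma^2B_{d-2}+\frac23\Gamma B_{d-1}$. Since $\Gamma\ge3$, induction gives $B_d\le\Gamma^d$. The tail bound is trivial for $d=0$ and follows from Markov's inequality for $d\ge1$.
\end{proof}

\section{Bounding the Hamming Distance Between HOGWILD! and Sequential Gibbs Samplers From Both Sides}

We begin by showing that Dobrushin's condition and bounded degree together do not control the higher moments of the Hamming distance.

\begin{theorem}[Hamming Moments on Graphs of Bounded Degree]\label{thm:sparse}
There is an absolute constant $C_0$ with the following property. For all $\alpha,\eps\in(0,1)$ and all large $n$, there is a binary $\alpha$-Dobrushin model on $n$ nodes, of degree at most $(C_0/\alpha^2)^{1/\eps}$ and with factors on at most four nodes, such that
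\[
\E\big[d_H(X_t,Y_t)^d\big]\ge c\,n^{(1-\eps)d-1}
\]
when all delays equal $1$. This holds for every fixed $d\ge1$, every start, every $t\ge n\log^2n$ and every coupling.
\end{theorem}

We want a race at the root of a tree to send a signal that multiplies on its way to the leaves. The obstacle is reversibility. If a parent in state $1$ allows its children to take state $1$, then children in state $1$ hold the parent there. With many children, Dobrushin's condition fails at the parent.

We avoid this by giving each vertex two bits. Its children see one function of these bits, called its activity. We arrange that the activity changes only in updates whose outcome is essentially forced, which leaves the children nothing to influence. A parent that switches on and then off can still drive its child into the active state. The mechanism resembles a flashing ratchet in statistical physics~\cite{Ast97}. The root is a softened version of the two-variable example of~\cite{DOR16}.

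\subsection{The Forest Model}

Let $a=\alpha/4$. Take integers $b\ge2$ and $k,L\ge1$ with $5kb^L\le n$, and form $k$ complete $b$-ary trees of depth $L$. Each vertex $v$, called a \emph{cell}, holds two \emph{bits} $u_v,w_v\in\{0,1\}$. Each leaf also holds a spin $z_v$. We add isolated spins until there are $n$ nodes. There are at most $4kb^L$ bits, so there are $N\ge n/5$ spins.

The \emph{activity} of a root is $\chi_v=u_vw_v$, and that of any other cell is $\chi_v=(1-u_v)w_v$. A root has energy $h_v=u_vw_v$. A cell with parent $p$ has the energy $h_v$ given by this table.
\[
\begin{array}{c|cccc}
(u_v,w_v)&(0,0)&(1,0)&(1,1)&(0,1)\\\hline
\chi_p=1&0&0&2&1\\
\chi_p=0&0&2&2&1
\end{array}
\]
Put $\theta_\ell=2n(4b)^{L-\ell}$, which is at most $n^4$, and let $H=\sum_v\theta_{\mathrm{depth}(v)}h_v$. The \emph{forest model} is
\begin{equation}\label{eq:model}
\pi\ \propto\ e^{-H}\prod_{\text{bits }y}a^y(1-a)^{1-y}\prod_{\text{leaves }v}\frac{1+a\chi_vz_v}2\prod_{\text{isolated spins}}\frac12 .
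\end{equation}

A bit of a root is \emph{enabled} when the other bit of that root is $0$. In a cell $v$ with parent $p$,
\[
u_v\text{ is enabled when }w_v=0,\ \chi_p=1;\qquad w_v\text{ is enabled when }u_v=1,\ \chi_p=0 .
\]

\begin{lemma}\label{lem:model}
The forest model has the following properties.
\begin{enumerate}
\item[(a)] Given all other nodes, an enabled bit equals $1$ with probability exactly $a$, and any other bit equals $1$ with probability at most $e^{-n}$. The spin $z_v$ has conditional mean $a\chi_v$.
\item[(b)] The model is $\alpha$-Dobrushin, has degree at most $2b+3$, and has factors on at most four nodes.
\item[(c)] We have $\pi(H>0)\le e^{-n}$. Given $H=0$, no cell is active and the spins are independent and uniform. In particular, $\E_\pi e_d=o(1)$ and $\Var_\pi e_d=\binom Nd+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Flipping an enabled bit of $v$ changes neither $h_v$ nor $\chi_v$. So the only factor of \eqref{eq:model} that changes is $a^y(1-a)^{1-y}$.

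Now raise a bit that is not enabled from $0$ to $1$, in a cell $v$ of depth $\ell$. At a root, $h_v$ goes from $0$ to $1$. Elsewhere there are four cases. Raising $u_v$ takes $h_v$ from $1$ to $2$ if $w_v=1$, and from $0$ to $2$ if $w_v=\chi_p=0$. Raising $w_v$ takes $h_v$ from $0$ to $1$ if $u_v=0$, and from $0$ to $2$ if $u_v=\chi_p=1$. The terms of the children change by at most $2b\theta_{\ell+1}=\theta_\ell/2$ in total. Hence $H$ increases by at least $\theta_\ell/2\ge n$. The other factors are multiplied by at most $\frac a{1-a}\cdot\frac{1+a}{1-a}<1$. So the odds of a $1$ are at most $e^{-n}$. The claim about $z_v$ is read off from \eqref{eq:model}.

(b) Whether a bit is enabled depends on at most three other bits. By (a), each of these has influence at most $a$ on it, and every other node has influence at most $e^{-n}$. The total is at most $3a+ne^{-n}\le\alpha$. A leaf spin receives influence $a/2$ from each of two bits. A factor involves at most a cell and its parent, or a leaf and its spin. So a bit shares factors only with the other bit of its cell, the two bits of its parent, and either the $2b$ bits of its children or one spin.

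(c) An active cell has $h_v=1$, so no cell is active when $H=0$, and then every spin factor is $1/2$. The factors of \eqref{eq:model} other than $e^{-H}$ form a probability distribution. Under it all bits vanish with probability at least $(1-a)^n\ge e^{-n}$, and in that case $H=0$. The normalizing constant is thus at least $e^{-n}$. Since $H>0$ implies $H\ge2n$, we get $\pi(H>0)\le e^{-n}$.
\end{proof}

\subsection{One Race Starts an Avalanche}

In equilibrium the forest is almost never active. The next lemma shows that HOGWILD!-Gibbs activates each root with probability at least of order $\lambda/n$, after which each level multiplies the signal by at least $\kappa b$, where
\[
\kappa=e^{-46}a^2 .
\]
The proof prescribes a pattern of updates along one path of the tree. The updates are spaced far enough apart that delays affect only the race itself.

\begin{lemma}\label{lem:avalanche}
Run HOGWILD!-Gibbs on the forest model under the constant or the harmonic schedule, with miss rate $\lambda$. Let $t\ge n\log^2n$ and put
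\[
\Phi_d=(\kappa b)^{Ld}\max\Big\{\frac{k\lambda}n,\Big(\frac{k\lambda}n\Big)^d\Big\}.
\]
Then, for every start and every coupling with a sequential sampler,
\[
\E\big[d_H(X_t,Y_t)^d\big]\ge c\,\Phi_d-n^{-2},\qquad \E[e_d(Y_t)]\ge c\,\Phi_d-2,\qquad\E[e_d(Y_t)^2]\ge c\,\Phi_{2d}-2,
\]
where $c>0$ depends only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
Let $T=\lfloor n\log^2n\rfloor$. During the last $T$ steps up to time $t$, replace the update rule by the following \emph{ideal} rule. Toss a coin that shows heads with probability $a$, and draw an independent uniform sign.
\begin{itemize}
\item A selected bit becomes $1$ if the coin shows heads and the bit is enabled in the configuration read. Otherwise it becomes $0$.
\item A selected leaf spin is \emph{forced} to $+1$ if the coin shows heads and its cell is active in the configuration read. In all other cases a selected spin takes the sign.
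\end{itemize}
By Lemma~\ref{lem:model}(a), this changes the law of $Y_t$ by at most $Te^{-n}$ in total variation. We now work with the ideal rule.

\emph{Slots.} A slot is a block of $2n$ consecutive steps, together with at most four \emph{watched} nodes, a target among them, and a coin value. It \emph{succeeds} if exactly one of its steps selects a watched node, and that step lies in the first half, selects the target, and has the given coin value. Since $(1-4/n)^{2n}\ge e^{-9}$, a heads slot succeeds with probability at least $e^{-9}a$, and a tails slot with probability at least $e^{-9}(1-a)$. Success is independent of everything before the slot.

Suppose two consecutive slots succeed. Since delays are at most $n$, the target update in the second slot reads the current value of every node watched in both.

We use the last $(10L+9)n$ steps up to time $t$. This is at most $T$, because $L\le\log_2n$.

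\emph{The race.} Fix a root $o$ and watch $u_o,w_o$. Two tails slots set these bits to $0$. In the next $3n$ steps, we ask that exactly two steps select a watched node, both with heads. Step $s\le n$ selects $u_o$. Step $s+g$, with $1\le g\le n$, selects $w_o$ and misses the write made at step $s$. Both updates then read a $0$ and write a $1$, so $o$ becomes active. Distinct pairs $(s,g)$ give disjoint events. So the event $\mathcal R_o$ that all of this happens satisfies
\[
\Pr[\mathcal R_o]\ge e^{-18}(1-a)^2\sum_{s,g=1}^n\frac{a^2\mu_g}{n^2}\Big(1-\frac2n\Big)^{3n}\ge\frac{c\lambda}n .
\]

\emph{The descent.} Fix a path from $o$ to a leaf. For each edge of the path in turn, with parent $p$ and child $v$, use the five slots below. Each of them watches $u_p,w_p,u_v,w_v$. The last column gives the result when $p$ is active at the outset and the slots succeed.
\begin{center}
\begin{tabular}{cccl}
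slot&target&coin&result\\\hline
1&$w_v$&tails&$w_v=0$\\
2&$u_v$&heads&$u_v$ is enabled, so $v$ becomes $(1,0)$\\
3&$w_p$&tails&$p$ becomes inactive\\
4&$w_v$&heads&$w_v$ is enabled, so $v$ becomes $(1,1)$\\
5&$u_v$&tails&$v$ becomes $(0,1)$, which is active
\end{tabular}
\end{center}
Only slots 2 and 4 depend on reads, and their reads are current. All five succeed with probability at least $e^{-45}a^2(1-a)^3\ge\kappa$. At the leaf $v$, one last heads slot watches $u_v,w_v,z_v$ and targets $z_v$.

Call the leaf \emph{reached} if $\mathcal R_o$ holds and all these slots succeed. A reached leaf is active at time $t$, and the last update of its spin was forced. Let $Q_o$ count the reached leaves below $o$, and let $Q=\sum_oQ_o$. By linearity of expectation,
\[
\E[Q_o\mid\mathcal R_o]\ge e^{-9}a(\kappa b)^L .
\]
Jensen's inequality gives $\E Q_o^d\ge c(\lambda/n)(\kappa b)^{Ld}$. Using both $Q^d\ge\sum_oQ_o^d$ and $\E Q^d\ge(\E Q)^d$, we obtain
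\begin{equation}\label{eq:Q}
\E Q^d\ge c\,\Phi_d .
\end{equation}

\emph{The Hamming distance.} If $H(X_t)=0$, then $d_H(X_t,Y_t)$ is at least the number of active leaves of $Y_t$. By Theorem~\ref{thm:mix} and Lemma~\ref{lem:model}(c), $\Pr[H(X_t)>0]$ is smaller than every power of $1/n$, and so is $Te^{-n}$. Hence \eqref{eq:Q} gives the first claim under any coupling.

\emph{The polynomial.} Except with probability $ne^{-T/n}$, every spin is selected during the last $T$ steps. The signs drawn in these steps affect neither the bits, nor the delays, nor which updates are forced. Condition on all the other randomness, and suppose every spin was selected. Let $F\ge Q$ be the number of spins whose last update was forced. These spins equal $+1$, and the rest are independent and uniform. So the conditional mean of $e_d$ is $\binom Fd$, and its conditional second moment is at least $\binom Fd^2$. Finally, $\binom Fd^j\ge(Q/d)^{jd}-1$ for $j=1,2$. Together with \eqref{eq:Q} this proves the other two claims, since the exceptional events contribute $o(1)$.
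\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $k=1$ and $b=\lceil\kappa^{-1/\eps}\rceil$, and let $L$ be maximal with $5b^L\le n$. The degree is at most $2b+3\le(7/\kappa)^{1/\eps}$, and $7/\kappa=C_0/\alpha^2$ for an absolute constant $C_0$. Since $\kappa b\ge b^{1-\eps}$ and $\lambda=1$,
\begin{equation}\label{eq:phi1}
\Phi_d\ge\frac1n\Big(\frac n{5b}\Big)^{(1-\eps)d}\ge c\,n^{(1-\eps)d-1}.
\end{equation}
The theorem follows from Lemmas~\ref{lem:model} and~\ref{lem:avalanche}.
\end{proof}

\subsection{The Sharp Bound in Terms of the Reach}

Next we find the exact order of the worst-case moments. The upper bound follows the drift argument of~\cite{DDJ18}, with two changes. We weight the Hamming distance, as is usual in path coupling~\cite{Hay06,DGJ09}. We also use the fact that recently written nodes are uniformly random, so that their average weight is $O(1)$ however large $M$ is.

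\begin{theorem}[Tight Bound on the $d$-th Hamming Moment]\label{thm:reach}
Fix $0<\alpha<\rho<1$ and an integer $d\ge1$.
\begin{enumerate}
\item[(a)] On every $\alpha$-Dobrushin model of reach at most $M$, for every schedule and every $t$, the greedy coupling satisfies
\[
\E\big[d_H(X_t,Y_t)^d\big]\le C\sigma(\sigma+M)^{d-1}.
\]
\item[(b)] Whenever $10\rho/(\rho-\alpha)\le M\le n$, there is a binary $\alpha$-Dobrushin model of reach at most $M$ on which, under the harmonic schedule,
\[
\E\big[d_H(X_t,Y_t)^d\big]\ge c\,\sigma(\sigma+M)^{d-1}
\]
for every coupling and every $t\ge n\log^2n$. Under the constant schedule the same holds with $\tau$ in place of $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\xi_{j,t}=\one\{X_{j,t}\ne Y_{j,t}\}$, and put
\[
W_t=\sum_jm_j\xi_{j,t}\ge d_H(X_t,Y_t),\qquad V_t=\sum_jm_jq_{j,t}.
\]

We first bound $V_t$. By \eqref{eq:m}, nodes of age greater than $n$ contribute at most $(\tau/n)\sum_jm_j\le C\sigma$. A node of age $g$ must be $i_{t+1-g}$. So the other nodes contribute at most
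\[
G=\sum_{g\le\min(n,t)}G_g,\qquad G_g=m_{i_{t+1-g}}\min(1,\tau/g).
\]
The $G_g$ are independent and lie in $[0,M]$, and $\E G\le C\sigma$ by \eqref{eq:m}. Independence gives
\[
\E G^d\le\sum_g\E\big[G_g(M+G-G_g)^{d-1}\big]\le\E G\cdot\E(M+G)^{d-1}.
\]
By induction on $d$ we conclude that
\begin{equation}\label{eq:V}
\E V_t^d\le C\sigma(\sigma+M)^{d-1}.
\end{equation}

Now condition on the joint history $\F_t$, drop the index $t$, and use primes for time $t+1$. Let $p_i$ be the probability that the two new values differ, given that $i$ is selected. By \eqref{eq:tv} and \eqref{eq:q}, $p_i\le\sum_jA_{ij}(\xi_j+q_j)$. Hence \eqref{eq:m} gives
\begin{equation}\label{eq:birth}
\sum_im_ip_i\le\rho(W+V).
\end{equation}
In particular $n\,\E[W'-W\mid\F_t]\le-(1-\rho)W+V$. As $W_0=0$, this and \eqref{eq:V} give $\E W_t\le C\sigma$ for all $t$, which is the case $d=1$.

Let $d\ge2$. If $i$ is selected, convexity gives
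\[
(W')^d-W^d\le\xi_i'\big((W+m_i)^d-W^d\big)-\xi_i\big(W^d-(W-m_i)^d\big).
\]
Put $R=d^2M(W+M)^{d-2}$. By Taylor's theorem the first bracket is at most $m_i(dW^{d-1}+R)$. When $\xi_i=1$ we have $W\ge m_i$, and the second bracket is at least $m_i(dW^{d-1}-R)$. Summing over $i$ and using \eqref{eq:birth},
\[
n\,\E[(W')^d-W^d\mid\F_t]\le-d(1-\rho)W^d+dVW^{d-1}+2(W+V)R .
\]
With $y=W+V$ we have $yR\le C(My^{d-1}+M^{d-1}y)$. For every $\eta>0$,
\[
My^{d-1}\le\eta y^d+\eta^{2-d}M^{d-1}y,\qquad VW^{d-1}\le\eta W^d+\eta^{1-d}V^d .
\]
Taking $\eta$ to be a small enough constant, we get
\[
n\,\E[(W')^d-W^d\mid\F_t]\le-(1-\rho)W^d+C\big(V^d+M^{d-1}(W+V)\big).
\]
By \eqref{eq:V} and the case $d=1$, the last term has expectation at most $C\sigma(\sigma+M)^{d-1}$. Induction on $t$ proves (a).

(b) Take the forest model with $L=1$, $b=\lfloor(\rho-\alpha)M/(5\rho)\rfloor\ge2$ and $k=\lfloor n/(5b)\rfloor\ge n/(10b)$. Its components have at most $3b+2\le5b$ nodes, so by \eqref{eq:m} its reach is at most $M$. Moreover,
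\begin{equation}\label{eq:phi2}
\Phi_d\ge c\max\{\lambda b^{d-1},\lambda^d\}\ge c\,\lambda(\lambda+M)^{d-1}.
\end{equation}
Apply Lemma~\ref{lem:avalanche} with $\lambda=\sigma$ or $\lambda=\tau$.
\end{proof}

\section{The Limits of Estimating Global Functions Using HOGWILD! Gibbs Sampling}

We now pass from Hamming distances to polynomials. The upper bound below uses the method of~\cite{DDJ18}: expand $f$ around the sequential sample, and bound its derivatives there by concentration. The forest model shows that this method loses nothing once $M\ge\sqrt{n\log n}$.

\begin{theorem}[Bias of Degree-$d$ Polynomials in Terms of the Reach]\label{thm:bias}
Fix $0<\alpha<\rho<1$ and $d\ge1$, and let $t\ge n\log^2n$.
\begin{enumerate}
\item[(a)] On every $\alpha$-Dobrushin model of reach at most $M$, for every schedule and every normalized $f$ of degree $d$,
\[
\bias_t(f)\le C\sigma\big(\sigma+M+\sqrt{n\log n}\big)^{d-1}.
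\]
\item[(b)] If $d\ge2$ and $\sqrt{n\log n}\le M\le n$, then the model of Theorem~\ref{thm:reach}(b) has $\bias_t(e_d)\ge c\,\sigma(\sigma+M)^{d-1}$ under the harmonic schedule. Under the constant schedule the same holds with $\tau$ in place of $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Call $x$ \emph{typical} if $|\partial_Uf(x)|\le R_0^{d-|U|}$ for all $|U|\le d$, including $U=\emptyset$. By Lemma~\ref{lem:conc} and a union bound, we can choose $R_0=C\sqrt{n\log n}$ so that $\pi$ gives mass at most $n^{-d}$ to atypical points. By Theorem~\ref{thm:mix}, $X_t$ is atypical with probability at most $2n^{-d}$, and $|\E f(X_t)-\E_\pi f|\le1$. We have the exact expansion
\[
f(y)-f(x)=\sum_{1\le|U|\le d}\partial_Uf(x)\prod_{i\in U}\big(\phi_i(y_i)-\phi_i(x_i)\big).
\]
Only sets $U$ of disagreeing nodes contribute. So if $x$ is typical and $D=d_H(x,y)$, then
\begin{equation}\label{eq:taylor}
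|f(y)-f(x)|\le\sum_{j=1}^d(2D)^jR_0^{d-j}\le C\big(DR_0^{d-1}+D^d\big).
\end{equation}
Apply this under the greedy coupling and use Theorem~\ref{thm:reach}(a). The atypical event contributes $O(1)$, because $|f|\le(n+1)^d$.

(b) Combine \eqref{eq:phi2} with Lemmas~\ref{lem:model}(c) and~\ref{lem:avalanche}.
\end{proof}

Since $M=O(n)$, the bias is always $O(n^{d-1}\log n)$ for constant $\tau$. This is no better than what the Lipschitz constant of $f$ gives. The next theorem shows that bounded degree yields almost no improvement, and that the variance can grow as well.

\begin{theorem}[Bias and Variance on Graphs of Bounded Degree]\label{thm:sparsebias}
In the model of Theorem~\ref{thm:sparse} we have $\Var_\pi e_d=\Theta(n^d)$. Let all delays equal $1$ and let $t\ge n\log^2n$. Then
\begin{align*}
\bias_t(e_d)&\ge c\,n^{(1-\eps)d-1}&&\text{if }(1-\eps)d>1,\\
\Var[e_d(Y_t)]&\ge c\,n^{2(1-\eps)d-1}&&\text{if }\eps<1/(2d).
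\end{align*}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:model}(c) gives the true mean and variance. Lemma~\ref{lem:avalanche} and \eqref{eq:phi1} give the bias. For $\eps<1/(2d)$ they also give $\E[e_d(Y_t)^2]\ge c\,n^{2(1-\eps)d-1}$. By Theorem~\ref{thm:bias}(a), $(\E e_d(Y_t))^2=O(n^{2d-2}\log^2n)$, which is of smaller order.
\end{proof}

By Lemma~\ref{lem:conc}, polynomials of this target concentrate at the scale $n^{d/2}$, as they do in the Ising model. So concentration of the target is not enough to carry the results of~\cite{DDJ18} to general graphical models.

\subsection{Going Beyond Ising Models With Weak Interactions}

We now show that the extension proposed in~\cite{DDJ18} does hold, whatever the reach, when the strength $K$ is small. This covers bounded-degree models with bounded log-potentials. It also covers Ising models with arbitrary external fields whose absolute couplings have bounded sum at each node.

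The idea is that a faulty update multiplies the likelihood of a value by at most $e^K$, and few such updates occur within one mixing time. To use this from an arbitrary start, we introduce a chain that begins in equilibrium and copies only the faulty updates.

\begin{theorem}[Bias in Terms of the Strength]\label{thm:weak}
On every $\alpha$-Dobrushin model of strength at most $K$, for every schedule, every normalized $f$ of degree $d$ and every $t\ge n\log^2n$,
\[
\bias_t(f)\le C\sigma\big((K+\log n)\,\tau n\log^2n\big)^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $T=\lceil(d+1)n\log n/(1-\alpha)\rceil$, and draw $Z_{t-T}\sim\pi$ independently of the past. We include the history of $Z$ in $\F_s$. When a later step $s+1$ selects $i$, generate
\[
y\sim\pi_i(\cdot\mid\widetilde Y_s),\qquad y^*\sim\pi_i(\cdot\mid Y_s),\qquad z\sim\pi_i(\cdot\mid Z_s)
\]
so that both $(y,y^*)$ and $(y^*,z)$ are maximally coupled. This can be done by drawing $y^*$ first. Call the step \emph{faulty} if $y\ne y^*$. The chain $Y$ writes $y$. The chain $Z$ writes $y$ on a faulty step and $z$ otherwise.

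\emph{The chains meet.} The two written values differ only if $y^*\ne z$. By \eqref{eq:tv}, the quantity $\max_j\Pr[Y_{j,s}\ne Z_{j,s}]$ is therefore multiplied by at most $1-(1-\alpha)/n$ at each step. Hence
\begin{equation}\label{eq:meet}
\Pr[Y_t\ne Z_t]\le n^{-d}.
\end{equation}

\emph{Faults are few.} Let $F_s$ count the faulty steps in $(t-T,s]$. By \eqref{eq:tv} and \eqref{eq:q}, given $\F_s$, step $s+1$ is faulty with probability $\beta_s\le\frac1n\sum_{i,j}A_{ij}q_{j,s}$. If node $j$ is selected $n_j$ times in the window, then $\sum_sq_{j,s}\le(n_j+1)\tau(1+\log T)$. By a Chernoff bound, all $n_j$ are at most $C\log n$ with probability at least $1-n^{-d}$. In that case $\sum_s\beta_s\le C\tau\log^2n$, because $\sum_{i,j}A_{ij}\le n$. The process $2^{F_s}\exp(-\sum_{t-T\le s'<s}\beta_{s'})$ is a supermartingale starting at $1$. So Markov's inequality gives, for some $\ell=C\tau\log^2n$,
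\begin{equation}\label{eq:faults}
\Pr[F_t>\ell]\le2n^{-d}.
\end{equation}

\emph{Change of measure.} Put $\eta=e^{-K}/n$. Condition on the past, the delays and the selected node $i$. For each value $v$, the expectation of $\eta^{F_{s+1}-F_s}\one\{Z\text{ writes }v\}$ is at most
\[
\pi_i(v\mid Z_s)+\eta\,\pi_i(v\mid\widetilde Y_s)\le(1+1/n)\,\pi_i(v\mid Z_s).
\]
The sequential sampler preserves $\pi$, so induction gives $\E[\eta^{F_t}\one\{Z_t=x\}]\le e^{T/n}\pi(x)$ for every $x$. With \eqref{eq:meet} and \eqref{eq:faults}, every set $B\subseteq S^n$ satisfies
\[
\Pr[Y_t\in B]\le3n^{-d}+e^{\ell(K+\log n)+T/n}\,\pi(B).
\]
Apply Lemma~\ref{lem:conc} with an even $r$ equal to a large constant times $\ell(K+\log n)$. We get $\Pr[|f(Y_t)|>R^d]\le4n^{-d}$ for some $R$ with
\[
R_0\le R\le C\big((K+\log n)\,\tau n\log^2n\big)^{1/2},
\]
where $R_0$ is as in the proof of Theorem~\ref{thm:bias}.

\emph{The bias.} Return to the greedy coupling and let $D=d_H(X_t,Y_t)$. Outside an event of probability $6n^{-d}$, the point $X_t$ is typical and $|f(Y_t)|\le R^d$. Then $|f(Y_t)-f(X_t)|\le CDR^{d-1}$. Indeed, for $D\le R$ this follows from \eqref{eq:taylor}, and for $D>R$ the difference is at most $2R^d$. Since $\E D\le C\sigma$ by Theorem~\ref{thm:reach}(a), the theorem follows.
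\end{proof}

Conversely, any polynomial strength is enough to destroy pan-accuracy in some degree. The example is a single root which, while active, tilts all the spins slightly.

\begin{theorem}[Polynomial Strength Suffices for Failure]\label{thm:strong}
Let $\alpha,\delta\in(0,1)$ and let $d>44/\delta$ be even. For all large $n$ there is a binary $\alpha$-Dobrushin model of strength at most $n^\delta$, and a deterministic schedule with delays at most $1$, such that $\bias_t(e_d)\ge n^{d/2+1}$ for all $t\ge n\log^2n$.
\end{theorem}

\begin{proof}
Take two bits $u,w$ and $N=n-2$ spins with sum $\Sigma$. Put $a=\alpha/4$, $\Lambda=N^{1/2+\delta/4}$, $\theta=\Lambda^2/N=N^{\delta/2}$ and $\psi(s)=a\theta\sin(s/\Lambda)$. Let
\[
\pi\ \propto\ a^{u+w}(1-a)^{2-u-w}\exp\big(uw(\psi(\Sigma)-2\theta)\big).
\]
A bit equals $1$ with conditional probability $a$ if the other bit is $0$. Otherwise this probability lies in $[ce^{-3\theta},e^{-\theta}]$. A spin has conditional mean $\tanh\big(uw(\psi(s+1)-\psi(s-1))/2\big)$, where $s$ is the sum of the other spins. We have $|\psi'|=o(1)$ and $|\psi''|\le a/N$. So a spin receives influence $o(1)$ from each bit and at most $a/N$ from each spin. All row sums are thus at most $a+o(1)\le\alpha$, and the strength is $O(\theta)\le n^\delta$. Also $\pi(uw=1)\le e^{-\theta}$, and the spins are independent and uniform given $uw=0$. Hence $\E_\pi e_d=o(1)$.

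Let $\nu\propto e^{\psi(\Sigma)}$ be the law of the spins given $uw=1$, and let $\mathcal Z$ be the uniform average of $e^{\psi(\Sigma)}$. Consider independent spins of mean $a\Lambda/(4N)$. Their relative entropy with respect to uniform spins is at most $a^2\theta/16$, and under their law $\Sigma/\Lambda\to a/4$ in probability. Jensen's inequality gives
\[
\log\mathcal Z\ge a\theta\big(\sin(a/4)-o(1)\big)-a^2\theta/16\ge a^2\theta/8 .
\]
When $|\Sigma|\le a\Lambda/16$ we have $\psi(\Sigma)\le a^2\theta/16$. Therefore $\nu(|\Sigma|\le a\Lambda/16)\le e^{-a^2\theta/16}=o(1)$.

Let reads of $u$ have delay $1$ and all other reads delay $0$. Put $T=\lceil2n\log n\rceil$. Consider the event that the last $T+4$ steps up to time $t$ are
\[
u\gets0,\quad w\gets0,\quad u\gets1,\quad w\gets1,\quad\text{then $T$ updates of spins.}
\]
The fourth step misses the third, so this event has probability at least $cn^{-4}(1-2/n)^T\ge cn^{-9}$. Given the event, the spins perform $T$ steps of the sequential sampler for $\nu$, which is $a$-Dobrushin. By Theorem~\ref{thm:mix}, $|\Sigma(Y_t)|>a\Lambda/16$ with probability at least $n^{-10}$.

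Finally, the identity $(j+1)e_{j+1}=\Sigma\,e_j-(N-j+1)e_{j-1}$ shows that
\[
d!\,e_d=\Sigma^d+\sum_{1\le j\le d/2}O(N^j)\,\Sigma^{d-2j}\ge\tfrac12\Sigma^d-Cn^{d/2},
\]
where the last step uses Young's inequality and that $d$ is even. So $\E e_d(Y_t)\ge cn^{d/2+\delta d/4-10}-Cn^{d/2}$. The theorem follows because $\delta d/4>11$.
\end{proof}

We close by collecting the consequences for pan-accuracy.

\begin{corollary}\label{cor:thresholds}
Fix $\alpha\in(0,1)$ and consider $\alpha$-Dobrushin models.
\begin{enumerate}
\item[(a)] HOGWILD!-Gibbs is pan-accurate on any class of reach at most $n^{1/2+o(1)}$. It is not pan-accurate on the class of reach at most $n^{1/2+\delta}$, for any $\delta>0$.
\item[(b)] It is pan-accurate on any class of strength at most $n^{o(1)}$. It is not pan-accurate on the class of strength at most $n^\delta$, for any $\delta>0$.
\item[(c)] It is pan-accurate on the class of degree at most $\Delta$ if $\Delta<\alpha^{-2}$, and it is not if $\Delta>C_0^2\alpha^{-4}$.
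\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:bias}, since $(1/2+\delta)(d-1)>d/2$ for large $d$. Part (b) is Theorems~\ref{thm:weak} and~\ref{thm:strong}. If $\Delta<\alpha^{-2}$, choose $\rho\in(\alpha\sqrt\Delta,1)$ and combine \eqref{eq:degree} with (a). If $\Delta>C_0^2\alpha^{-4}$, then $(C_0/\alpha^2)^{1/\eps}\le\Delta$ for some $\eps<1/2$. Apply Theorem~\ref{thm:sparsebias} with $d>2/(1-2\eps)$.
\end{proof}

We leave open the gap in part (c), and whether an avalanche is possible with pairwise interactions alone.

\end{document}
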